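# The first-order cost of computing a canonical polyadic decomposition from real subpencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic algorithms compute the canonical polyadic decomposition (CPD) of a real $R\times R\times K$ tensor of rank $R$ from generalized eigenspaces of its subpencils. We determine how much accuracy this costs, to first order in the noise, when the subpencils are used recursively and are chosen well.

Assume that the decomposition is unique, that the first two factor matrices have bounded condition numbers, and that the unit columns of the third are bounded away from some hyperplane through the origin. We give an explicit splitting strategy whose mean squared error is within a factor $O(\log R)$ of the Cramér–Rao bound. This factor depends neither on $K$ nor on any eigenvalue gap. There are tensors on which every strategy loses a factor of order $\log R$, and tensors on which every single subpencil loses a factor of order at least $R^2$. For adversarial noise, a second strategy comes within $O(\sqrt R)$ of the condition number, which is optimal up to a logarithm. For fixed $K$ the hyperplane assumption can be dropped, and the mean squared error is then within $O(\log^3R)$ of the Cramér–Rao bound.

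## 1. Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a shortest sum of rank one terms. In source separation and latent variable models these terms are the objects of interest, so an algorithm is judged by how accurately it recovers them from noisy data.

The classical algebraic method [9, 11] forms two linear combinations of the slices of the tensor and computes the generalized eigenvalue decomposition (GEVD) of this *subpencil*. Beltrán, Breiding and Vannieuwenhoven [1] proved that the reduction to a fixed subpencil can amplify errors by arbitrarily more than the condition number of the CPD. For random combinations of slices there are error bounds with factors polynomial in the rank [2, 8, 10].

Evert, Vandecappelle and De Lathauwer [7] proposed the generalized eigenspace decomposition (GESD). It uses a subpencil only to divide the terms into groups, and continues within each group with a new subpencil. For orthogonal tensors, recursive splitting at the largest gap of a random combination of slices goes back to Vempala and Xiao [13]. GESD is much more accurate than GEVD in experiments, but the analysis in [7] covers only the first split. That article leaves open which splitting strategy is best, and how to proceed at high rank, where the eigenvalue gaps of a subpencil become small.

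We study both questions for the accuracy of the computed terms, to first order in the noise. Our algorithm is a two-sided version of GESD, and its benchmark is the least squares fit to the whole tensor. The *mean square loss* is the ratio of its mean squared error to the Cramér–Rao bound. The *worst case loss* is the ratio of its largest error amplification to the condition number.

Consider real $R\times R\times K$ tensors of rank $R$ with a unique CPD. Suppose that the first two factor matrices have bounded condition numbers and that the unit columns of the third are bounded away from a hyperplane through the origin. We prove the following bounds for the largest loss over this class, where each method may use the best subpencils for each tensor.

| | mean square loss | worst case loss |
|---|---|---|
| one real subpencil | $\Omega(R^2)$ | $\Omega(R^{3/2})$ |
| recursive splitting with real subpencils | $\Theta(\log R)$ | $O(\sqrt R)$ and $\Omega(\sqrt R/\log R)$ |

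The upper bounds hold for every tensor in the class and every $K$, with no condition on eigenvalue gaps or on the sizes of the terms. The lower bounds hold for arbitrarily large $R$. Thus an algorithm that sees two slice combinations at a time can be almost as accurate as one that fits all $K$ slices at once.

The strategies are explicit. Both choose the subpencil along a diameter of the joint spectrum. For the mean squared error we cut where the mean of the inverse squared distances across the cut is smallest, rather than at the largest gap.

These are small noise results. We also give explicit ranges of noise in which they apply, and an implementation that chooses its subpencils from the noisy data. We do not claim that these ranges are optimal.

### 1.1. Notation and definitions

Tensors are real and are denoted by calligraphic letters. The frontal slices of $\mathcal Y\in\mathbb R^{R\times R\times K}$ are $Y_1,\dots,Y_K$, and its mode-3 fibers are $y_{rs}\in\mathbb R^K$. The mode-$i$ product is written $\cdot_i$, so that $\mathcal Y\cdot_1X^T\cdot_2Z^T$ has slices $X^TY_kZ$. A **subpencil** is a tensor $\mathcal Y\cdot_3V^T$, where $V\in\mathbb R^{K\times2}$ has orthonormal columns.

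We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Tuples of tensors carry the Frobenius norm. The notation $f\lesssim g$ means $f\le cg$ for a constant $c$, which is absolute unless stated otherwise. Logarithms are natural.

Throughout, $R\ge2$ and
$$\mathcal T=[\![A,B,C]\!]=\sum_{r=1}^R\mathcal T_r,\qquad \mathcal T_r=a_r\otimes b_r\otimes c_r .$$
Here $A,B\in\mathbb R^{R\times R}$ are invertible, and the columns $c_r\in\mathbb R^K$ are unit vectors, no two of them parallel. This CPD is unique [11]. Our bounds involve two parameters. The first is
$$\kappa=\inf_{D,D'}\operatorname{cond}(AD)\operatorname{cond}(BD'),$$
where $D,D'$ range over invertible diagonal matrices. The second is a number $\mu>0$ for which there is a unit vector $w$ with
$$|w^Tc_r|\ge\mu\qquad\text{for all } r. \tag{1.1}$$
Condition (1.1) is a quantitative form of the slice mix invertibility assumed in [7]. For example, it holds with $\mu=\cos\theta$ when all the $c_r$ lie within an angle $\theta<\pi/2$ of one line.

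### 1.2. Joint generalized eigenvalues and the condition of the CPD

In the terminology of [6], the lines spanned by the $c_r$ are the **joint generalized eigenvalues** (JGE values) of $\mathcal T$, and the columns of $B^{-T}$ are its **JGE vectors**. Let $\chi_{rs}$ be the chordal distance between two JGE values, that is, the sine of the angle between $c_r$ and $c_s$. Set
$$\delta=\min_{r\ne s}\chi_{rs},\qquad E=\sum_{r\ne s}\chi_{rs}^{-2}.$$
Sums over $r\neq s$ run over ordered pairs.

Let $\mathfrak T_r$ be the tangent space at $\mathcal T_r$ to the manifold of rank one tensors. Let
$$J:\mathfrak T_1\times\dots\times\mathfrak T_R\to\mathbb R^{R\times R\times K}$$
be the map that adds its arguments. Its pseudoinverse $J^\dagger$ sends a perturbation of $\mathcal T$ to the first order error in the terms of the least squares fit. The condition number of the CPD is $\|J^\dagger\|_2$ [3]. For noise with independent $N(0,\tau^2)$ entries the Fisher information is $\tau^{-2}J^TJ$. The Cramér–Rao bound for $\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2$ is therefore $\tau^2\|J^\dagger\|_F^2$; compare [12].

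Suppose that an algorithm maps tensors near $\mathcal T$ to $R$-tuples of rank one tensors, and that this map $\Phi$ has derivative $\Phi'$ at $\mathcal T$. Its first order mean squared error is $\tau^2\|\Phi'\|_F^2$. We define its **mean square loss** and **worst case loss** by
$$\ell_{\rm ms}=\frac{\|\Phi'\|_F^2}{\|J^\dagger\|_F^2},\qquad \ell_{\rm wc}=\frac{\|\Phi'\|_2}{\|J^\dagger\|_2}.$$
If the algorithm is exact on tensors of rank $R$, then $\Phi'$ is a left inverse of $J$. Both losses are then at least one, because $J^\dagger$ is the smallest left inverse in both norms.

### 1.3. Guide to the reader

Section 2 describes the algorithm and computes its derivative. Section 3 proves the upper bounds and treats noise of positive size. Section 4 gives lower bounds for a single subpencil. Section 5 gives lower bounds for every recursive strategy and shows that the dependence on $\kappa$ and $\mu$ cannot be removed.

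## 2. The splitting algorithm

A **splitting scheme** for $\mathcal T$ consists of a rooted tree and a choice of subpencils. The nodes are subsets of $\{1,\dots,R\}$. The root is the full set, the leaves are singletons, and the children of an internal node partition it into at least two nonempty sets. Each internal node $S$ carries a matrix $V_S\in\mathbb R^{K\times2}$ with orthonormal columns.

We say that $r\neq s$ are **separated** at the smallest node $S$ containing both, and we put
$$V_{rs}=V_S,\qquad M_{rs}=V_{rs}^T\,[\,c_r\ \ c_s\,]\in\mathbb R^{2\times2}.$$
Every $M_{rs}$ is required to be invertible. In other words, different children have different generalized eigenvalues in the subpencil of their parent. The eigenvalues belonging to a child need not be consecutive.

**Algorithm 1 (recursive splitting).** The input is a tensor $\mathcal Y$ and a scheme. At the root set $X_S=Z_S=I_R$.

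1. At an internal node $S$, form the pencil $(G_1,G_2)=\mathcal Y\cdot_1X_S^T\cdot_2Z_S^T\cdot_3V_S^T$.
2. Represent each generalized eigenvalue by a unit vector $y\in\mathbb C^2$ for which $y_1G_1+y_2G_2$ is singular. Assign it to the child containing the index $r\in S$ that minimizes $|y^TV_S^Tc_r|$.
3. For each child $S'$, compute real bases $Z'$ and $X'$ of the corresponding generalized eigenspaces of $(G_1,G_2)$ and of $(G_1^T,G_2^T)$, respectively. Continue with $X_{S'}=X_SX'$ and $Z_{S'}=Z_SZ'$.
4. Collect the vectors at the leaves in $X=[x_1\cdots x_R]$ and $Z=[z_1\cdots z_R]$. Return the terms of $[\![X^{-T},Z^{-T},\widehat C]\!]$, where $\hat c_r=\mathcal Y\cdot_1x_r^T\cdot_2z_r^T$.

The output $\Phi(\mathcal Y)$ does not depend on the bases chosen. The scheme and step 2 refer to $C$, and Section 3.3 shows that an estimate of $C$ obtained from the data is enough.

### 2.1. The first order error

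Set $\Lambda=\max_{r\ne s}\|M_{rs}^{-1}\|_2$. The columns of $M_{rs}$ have norm at most one, so $\Lambda\ge1$.

**Proposition 2.1.** *Fix a splitting scheme. Suppose that $\varepsilon=\|\mathcal N\cdot_1A^{-1}\cdot_2B^{-1}\|_F$ is at most $1/(20\Lambda^2)$. Then Algorithm 1 is well defined at $\mathcal T+\mathcal N$, and*
$$\|\Phi(\mathcal T+\mathcal N)-(\mathcal T_r)_r-\Phi'(\mathcal N)\|_F\lesssim\|A\|_2\|B\|_2\,\Lambda^3\varepsilon^2. \tag{2.1}$$
*The output is unchanged if step 2 uses vectors within distance $1/(5\Lambda)$ of the $\pm c_r$. If $A=B=I$, then*
$$\|\Phi'\|_F^2=RK+\sum_{r\ne s}\|M_{rs}^{-1}\|_F^2,\qquad\|\Phi'\|_2=\Lambda, \tag{2.2}$$
$$\|J^\dagger\|_F^2=RK+2E,\qquad 1/\delta\le\|J^\dagger\|_2\le\sqrt2/\delta. \tag{2.3}$$
*For general $A$ and $B$, each norm of $\Phi'$ is at most $\kappa$ times its value at $A=B=I$, and each norm of $J^\dagger$ is at least $1/\kappa$ times its value there.*

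The error thus decouples over pairs of terms, as in Cardoso's analysis of joint diagonalization [4].

*Proof.* Algorithm 1 commutes with invertible changes of basis in the first two modes. We therefore begin with $A=B=I$, so that the slices $T_k$ are diagonal.

We look for $X^T=I+P$ and $Z=I+Q$, where $P$ and $Q$ have zero diagonals. Then
$$X^T(T_k+N_k)Z=T_k+N_k+PT_k+T_kQ+H_k,\qquad H_k=PN_k+N_kQ+P(T_k+N_k)Q. \tag{2.4}$$
For all $r\ne s$ we ask that $V_{rs}^T$ annihilate the $(r,s)$ fiber of (2.4). This is the fixed point equation
$$\begin{pmatrix}Q_{rs}\\P_{rs}\end{pmatrix}=-M_{rs}^{-1}V_{rs}^T(n_{rs}+h_{rs}). \tag{2.5}$$

The tensor with slices $PT_kQ$ has fibers $\sum_tP_{rt}Q_{ts}c_t$, so its norm is at most $\|P\|_F\|Q\|_F$. On the ball $\|(P,Q)\|_F\le2\Lambda\varepsilon$ it follows that $\|\mathcal H\|_F\le5\Lambda^2\varepsilon^2\le\varepsilon/4$, and that $\mathcal H$ is $4\Lambda\varepsilon$-Lipschitz in $(P,Q)$. The right side of (2.5) is therefore a contraction of this ball. Its fixed point is within $5\Lambda^3\varepsilon^2$ of the value obtained by setting $\mathcal H=0$.

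We check that Algorithm 1 finds this solution. In the bases given by the columns of $X$ and $Z$ indexed by $S$, the pencil at $S$ is block diagonal, with one block for each child. By (2.4) it differs from the diagonal pencil with entries $p_r=V_S^Tc_r$ by at most
$$\varepsilon+2\sqrt2\Lambda\varepsilon+\varepsilon/4\le1/(4\Lambda)$$
in Frobenius norm. For $r,s$ in different children and any unit vector $y$ we have $|y^Tp_r|+|y^Tp_s|\ge1/\Lambda$.

Taking $y$ orthogonal to some $p_s$ with $s\in S\setminus S'$ shows that the block of a child $S'$ is regular. If that block is singular at $y$, then $|y^Tp_r|\le1/(4\Lambda)$ for some $r\in S'$. Hence $|y^Tp_s|\ge3/(4\Lambda)$ for all $s\in S\setminus S'$. So the blocks have disjoint spectra, and step 2 assigns each eigenvalue to its own block, with the stated tolerance. By induction down the tree, the algorithm computes $X$ and $Z$ up to column scaling.

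Every tuple of tangent vectors can be written uniquely as
$$\dot{\mathcal T}_r=\sum_{s\ne r}\alpha_{rs}\,e_r\otimes e_s\otimes c_r+\sum_{s\ne r}\beta_{sr}\,e_s\otimes e_r\otimes c_r+e_r\otimes e_r\otimes g_r,$$
and these coordinates are orthonormal. The computed factors are $(I+P)^{-1}$, $(I+Q)^{-T}$ and $\hat c_r=c_r+n_{rr}+h_{rr}$. Expanding them gives (2.1), with $\Phi'(\mathcal N)$ given by
$$(\alpha_{rs},\beta_{rs})^T=M_{rs}^{-1}V_{rs}^Tn_{rs},\qquad g_r=n_{rr}.$$
This proves (2.2).

The tensor $\sum_r\dot{\mathcal T}_r$ has off-diagonal fibers $\alpha_{rs}c_r+\beta_{rs}c_s$ and diagonal fibers $g_r$. Thus $J$ is block diagonal with blocks $[c_r\ c_s]$ and $I_K$. The squared singular values of $[c_r\ c_s]$ are $1\pm c_r^Tc_s$, which gives (2.3).

For general $A,B$, the map $\Phi'$ is the left inverse of $J$ whose kernel is described by $\tilde n_{rr}=0$ and $V_{rs}^T\tilde n_{rs}=0$, where $\widetilde{\mathcal N}=\mathcal N\cdot_1A^{-1}\cdot_2B^{-1}$. Rescaling columns of $A$ or $B$ changes neither this kernel nor the spaces $\mathfrak T_r$, so it changes neither $J$ nor $\Phi'$.

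Conjugation by the map $\mathcal Y\mapsto\mathcal Y\cdot_1A\cdot_2B$ carries $J$ and $\Phi'$ at $A=B=I$ to their general versions. It also gives a bijection between the left inverses of the two maps $J$. It changes norms by a factor of at most $\operatorname{cond}(A)\operatorname{cond}(B)$, and the last assertion follows. ∎

### 2.2. Relation to GEVD and GESD

A scheme with one internal node computes the same JGE vectors as GEVD. In GESD the mode-1 basis of a child comes from a multilinear singular value decomposition, whereas Algorithm 1 uses a left eigenspace. With our choice, an error made in one split does not enter the later splits at first order, even when $A$ is not orthogonal.

At $A=B=I$ either choice restricts $\mathcal Y$ to its $S\times S$ block, up to changes of basis and second order terms. For the same tree and subpencils, the two algorithms therefore compute the same JGE vectors to first order, with error $Q$. Regarded as linear functions of $\mathcal N$, the entries $Q_{rs}$ and $Q_{sr}$ have squared norms adding up to $\|M_{rs}^{-1}\|_F^2$. Hence the lower bounds in Theorems 4.1 and 5.1 also apply, up to constants, to the JGE vectors computed by GEVD and GESD.

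### 2.3. Choice of slices and of the cut

Given $w$ satisfying (1.1), represent the JGE values by the points $\xi_r=c_r/(w^Tc_r)$. Their differences are orthogonal to $w$. Since $|\xi_r|\ge1$,
$$|\xi_r-\xi_s|\ge\operatorname{dist}(\xi_r,\operatorname{span}c_s)\ge\chi_{rs}. \tag{2.6}$$

**Algorithm 2 (construction of the scheme).** Apply the following steps at each node $S$ with $n\ge2$ elements.

1. Find two of the points $\xi_r$, $r\in S$, at the largest distance $L$. Let $v$ be their difference divided by $L$, and set $V_S=[w\ v]$.
2. Sort the numbers $v^T\xi_r$, $r\in S$, as $t_1\le\dots\le t_n$.
3. Split $S$ into the first $k$ and the last $n-k$ indices, using one of two rules.
   - The **mean rule** chooses $k$ to minimize $\dfrac1{k(n-k)}\sum_{i\le k<j}(t_j-t_i)^{-2}$.
   - The **gap rule** chooses $k$ to maximize $t_{k+1}-t_k$.

The mean rule is a sparsest cut criterion. Recursive sparsest cuts are familiar from hierarchical clustering [5].

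## 3. A deterministic bound for the loss of accuracy

**Theorem 3.1.** *Let $\mathcal T$ be as in Section 1.1, and let $w$ satisfy (1.1). For every $K$, the mean rule gives a scheme with*
$$\ell_{\rm ms}\le16\pi^2\,\kappa^4\mu^{-4}\,(1+\log R),$$
*and the gap rule gives a scheme with*
$$\ell_{\rm wc}\le2\,\kappa^2\mu^{-2}\sqrt R .$$

The idea behind the first bound is to charge each split to the pairs that it separates. In a node of diameter $L$, every pair contributes at least $L^{-2}$ to $E$. It is therefore enough to find a cut whose mean cost per separated pair is not much larger than $L^{-2}$. The next lemma provides one, however small the gaps are. Its proof uses the covering argument from the one-dimensional Hardy–Littlewood maximal inequality, with arcsine weights.

**Lemma 3.2.** *Let $t_1\le\dots\le t_n$ with $L=t_n-t_1>0$. There is an index $k$ with $t_k<t_{k+1}$ and*
$$\frac1{k(n-k)}\sum_{i\le k<j}\frac1{(t_j-t_i)^2}\le\frac{16\pi^2(1+\log n)}{L^2}.$$

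*Proof.* Put $\gamma_l=(l(n-l))^{-1/2}$ for $1\le l<n$. By convexity,
$$\sum_l\gamma_l\le\int_0^n\frac{dx}{\sqrt{x(n-x)}}=\pi .$$
Call the integer interval $\{i,\dots,j-1\}$ *short* if
$$t_j-t_i<\frac L{2\pi}\sum_{l=i}^{j-1}\gamma_l .$$
Suppose that the short intervals cover $\{1,\dots,n-1\}$. A minimal subcover contains each index at most twice. Summing over this subcover gives $L<\frac L{2\pi}\cdot2\pi$, a contradiction. So some $k$ lies in no short interval. After reflecting the points if necessary, we may assume $k\le n/2$.

For $l<j$ we have $\gamma_l\ge(jn)^{-1/2}$. Consequently
$$t_j-t_i\ge\frac{L\,(j-i)}{2\pi\sqrt{jn}}\qquad\text{whenever } i\le k<j .$$
At most $\min(d,k)$ of these pairs have $j-i=d$, and each of them has $j\le k+d$. Using $\min(d,k)(k+d)\le2kd$, we obtain
$$\sum_{i\le k<j}\frac1{(t_j-t_i)^2}\le\frac{4\pi^2n}{L^2}\sum_{d=1}^{n-1}\frac{2k}d\le\frac{8\pi^2nk(1+\log n)}{L^2}.$$
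The lemma follows because $n\le2(n-k)$. ∎

### 3.1. Proof of Theorem 3.1

Let $r,s$ be separated at $S$, where $V_S=[w\ v]$. Then
$$\det M_{rs}=(w^Tc_r)(w^Tc_s)\,v^T(\xi_s-\xi_r).$$
An invertible $2\times2$ matrix satisfies $\|M^{-1}\|_F=\|M\|_F/|\det M|$. Hence
$$\|M_{rs}^{-1}\|_F^2\le\frac{2}{\mu^4\,(v^T(\xi_r-\xi_s))^2}. \tag{3.1}$$

Consider the mean rule. By the choice of $v$ we have $t_n-t_1=L$, and by (2.6) we have $L\ge\chi_{rs}$ for all $r,s\in S$. Lemma 3.2 and (3.1) give
$$\sum_{(r,s)\text{ separated at }S}\|M_{rs}^{-1}\|_F^2\le16\pi^2\mu^{-4}(1+\log R)\sum_{(r,s)\text{ separated at }S}\frac2{\chi_{rs}^2}. \tag{3.2}$$
Each pair is separated at exactly one node. Summing (3.2) over the tree and applying Proposition 2.1 proves the first bound.

For the gap rule, write $v=(\xi_a-\xi_b)/L$. Every $s\in S\setminus\{a\}$ satisfies
$$v^T(\xi_a-\xi_s)=\frac{L^2+|\xi_a-\xi_s|^2-|\xi_b-\xi_s|^2}{2L}\ge\frac{\delta^2}{2L}.$$
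So the last gap is at least $\delta^2/(2L)$. The largest gap is also at least $L/n$. It is therefore at least the geometric mean $\delta/\sqrt{2n}$ of these two numbers. By (3.1),
$$\Lambda\le2\mu^{-2}\sqrt R/\delta, \tag{3.3}$$
and Proposition 2.1 gives the second bound. ∎

### 3.2. Arbitrary third factor matrices

When $K$ is fixed, a few preliminary splits make assumption (1.1) unnecessary.

**Corollary 3.3.** *Every $\mathcal T$ as in Section 1.1 has a splitting scheme with $\ell_{\rm ms}\lesssim\kappa^4\log^3R$, where the constant depends only on $K$.*

*Proof.* Constants in this proof depend on $K$. Let $u_1,\dots,u_K$ be a uniformly random orthonormal basis, and put $y_{kr}=|u_k^Tc_r|$. For $k\ge2$,
$$\mathbb P(y_{1r}\le a,\ y_{kr}\le b)\lesssim ab\qquad(0<a,b\le1).$$
Thus, with probability at least $3/4$, all $y_{kr}$ exceed $c/R$ for a suitable $c>0$. Integrate the tail bound down to this level and apply Markov's inequality. This yields a basis for which
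$$\sum_r\Big(\frac1{y_{1r}}+\frac1{y_{kr}}\Big)\lesssim R\log R,\qquad\sum_r\frac1{y_{1r}y_{kr}}\lesssim R\log^2R\qquad(2\le k\le K).$$

For $k=2,\dots,K$ in turn, split every current node by the sign of $(u_1^Tc_r)(u_k^Tc_r)$, using $V=[u_1\ u_k]$. Trivial splits are skipped. A pair separated at stage $k$ satisfies
$$|\det M_{rs}|=y_{1r}y_{ks}+y_{1s}y_{kr}\ge2\sqrt{y_{1r}y_{kr}y_{1s}y_{ks}} .$$
The sum of $\|M_{rs}^{-1}\|_F^2$ over these pairs is therefore at most
$$\frac12\sum_r\Big(\frac1{y_{1r}}+\frac1{y_{kr}}\Big)\sum_s\frac1{y_{1s}y_{ks}}\lesssim R^2\log^3R\lesssim E\log^3R .$$

After the last stage, the columns in any one node lie, up to sign, in a single orthant. They satisfy (1.1) with $\mu=K^{-1/2}$ and $w$ the unit diagonal of that orthant. Continue in each node with the mean rule, and apply (3.2) and Proposition 2.1. ∎

### 3.3. Computation from noisy data

The next result covers the whole recursion at a positive noise level. Its second part does not assume that $C$ is known.

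**Corollary 3.4.** *Let $\mathcal T$ be as in Section 1.1, and let $w$ satisfy (1.1).*

1. *Suppose that $\|\mathcal N\|_F\le\sigma_{\min}(A)\sigma_{\min}(B)\,\mu^4\delta^2/(80R)$. With the scheme given by the gap rule, Algorithm 1 applied to $\mathcal T+\mathcal N$ has error*
$$\lesssim\operatorname{cond}(A)\operatorname{cond}(B)\,\mu^{-2}\sqrt R\,\|\mathcal N\|_F/\delta .$$
2. *Suppose that the singular values of $A$ and $B$ lie in $[\sigma,1]$, and that $\mathcal N$ has independent $N(0,\tau^2)$ entries with $\tau\le c\,\delta^2R^{-6}K^{-2}$. From $\mathcal T+\mathcal N$, $w$ and $\tau$, one can compute terms which, with probability at least $0.9$ and after reordering, satisfy*
$$\sum_r\|\widehat{\mathcal T}_r-\mathcal T_r\|_F^2\lesssim(\log R)\,\tau^2\|J^\dagger\|_F^2 .$$
*Here $c>0$ and the implied constant depend only on $\sigma$ and $\mu$. The cost is $O(R^4+KR^3)$ operations, counting an $n\times n$ generalized eigenproblem as $O(n^3)$.*

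*Proof.* Part 1 follows from (3.3) and Proposition 2.1.

For part 2, draw an independent copy $\mathcal N'$ of the noise and form $\mathcal Y^\pm=\mathcal T+\mathcal N\pm\mathcal N'$. These are independent observations with noise variance $2\tau^2$. With probability at least $0.98$, both have $\varepsilon\lesssim\tau R\sqrt K$.

Apply the scheme with one internal node to $\mathcal Y^+$, with $V=[w\ v]$ and $v$ a uniformly random unit vector orthogonal to $w$. All clusters are singletons, so no knowledge of $C$ is needed. By (3.1) and a union bound, this scheme has $\Lambda\lesssim R^2\sqrt K/\delta$ with probability at least $0.98$. Then $\Lambda^2\varepsilon\le1/20$ when $c$ is small. The proof of Proposition 2.1 gives $|\hat c_r-c_r|\le2\varepsilon$ up to scaling and order. We obtain points $\hat\xi_r$ with $|\hat\xi_r-\xi_r|\lesssim\varepsilon$.

Build a scheme from the $\hat\xi_r$ by the mean rule. By Lemma 3.2, every gap at which it cuts is $\gtrsim\delta/(R\sqrt{\log R})$. For small $c$, replacing $\hat\xi_r$ by $\xi_r$ changes every distance, and every projected difference across a cut, by at most a factor of two. Hence (3.2) holds with a larger constant, and $\Lambda\lesssim R\sqrt{\log R}/\delta$. The vectors $\hat\xi_r/|\hat\xi_r|$ also meet the tolerance for step 2 of Algorithm 1.

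Apply this scheme to $\mathcal Y^-$, of which it is independent. By (3.2) and Markov's inequality, the linear part of the error obeys the claimed bound with conditional probability at least $0.98$. Proposition 2.1 applies, and the remainder is at most a constant times
$$\Lambda^3\varepsilon^2\lesssim\tau^2R^5K(\log R)^{3/2}\delta^{-3}\lesssim\tau/\delta\lesssim\tau\|J^\dagger\|_F .$$

There are fewer than $R$ internal nodes. Choosing, forming and decomposing the pencil at one node costs $O(KR^2+R^3)$, and step 4 costs $O(KR^3)$. ∎

## 4. Recursive splitting vs. a single subpencil

A single subpencil has to keep all $R$ eigenvalues apart at once. This forces a polynomial loss, even when the subpencil is chosen with full knowledge of the tensor.

**Theorem 4.1.** *Let $A=B=I$ and $R\ge4$. Suppose that $\|C-\bar c\,\mathbf 1^T\|_2\le\rho\sqrt R$ for some vector $\bar c$. Every scheme with one internal node satisfies*
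$$\|\Phi'\|_F^2\gtrsim R^3/\rho^2,\qquad\|\Phi'\|_2\gtrsim R/\rho .$$
*In particular, there is an $R\times R\times R$ tensor with $\kappa=1$ and $\mu=1/\sqrt2$ on which every such scheme has $\ell_{\rm ms}\gtrsim R^2$ and $\ell_{\rm wc}\gtrsim R^{3/2}$.*

*Proof.* Put $p_r=V^Tc_r$ and $\bar p=V^T\bar c$. Then $\sum_r|p_r-\bar p|^2\le2R\rho^2$, so at least $R/2$ of the $p_r$ lie within $2\rho$ of $\bar p$. Order these points by the angles of the lines they span. For consecutive points, $\sigma_{\min}(M_{rs})$ is at most $|p_s|$ times the difference of the angles.

If $|\bar p|\le4\rho$, the norms are at most $6\rho$ and the angles range over an interval of length at most $\pi$. If $|\bar p|>4\rho$, the norms are at most $3|\bar p|/2$ and the interval has length at most $2\pi\rho/|\bar p|$. In both cases we find at least $R/4$ pairs whose values $\sigma_{\min}(M_{rs})$ sum to at most $6\pi\rho$. Convexity and (2.2) give the two bounds.

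For the example, take $w=R^{-1/2}\mathbf 1$ and $c_r=(w+e_r)/|w+e_r|$. Then $w^Tc_r\ge1/\sqrt2$, and we may take $\rho=R^{-1/2}$. Moreover $0\le c_r^Tc_s\le3/4$ for $r\neq s$. By (2.3), $\|J^\dagger\|_F^2\lesssim R^2$ and $\|J^\dagger\|_2\lesssim1$. ∎

## 5. Sharpness of Theorem 3.1

The following bounds allow every tree, every real subpencil and every grouping of the eigenvalues.

**Theorem 5.1.** *For arbitrarily large $R$ there are two tensors of size $R\times R\times4$, both with $A=B=I$ and $\mu=1/\sqrt2$, with the following properties.*

1. *Every splitting scheme for the first has $\ell_{\rm ms}\gtrsim\log R$.*
2. *Every splitting scheme for the second has $\ell_{\rm wc}\gtrsim\sqrt R/\log R$.*

In both examples we choose points $\zeta_r$ in the closed unit ball of $\mathbb R^3$ and put
$$c_r=\frac{(1,\zeta_r)}{\sqrt{1+|\zeta_r|^2}}.$$
Then (1.1) holds with $w=e_1$ and $\mu=1/\sqrt2$, and $\chi_{rs}\ge|\zeta_r-\zeta_s|/2$.

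The first example is a cubic grid. A scheme may begin by removing a corner cheaply, so the argument has to account for the whole tree. We first show that splitting the vertices of a regular polygon has a cost at every dyadic scale. We then average over polygons placed in the grid.

**Lemma 5.2.** *Let $z_1,\dots,z_m\in\mathbb R^3$ be the vertices of a regular polygon, where $m\ge8$ is a power of two. Take any tree of subsets of $\{1,\dots,m\}$ as in Section 2, with matrices $V_S\in\mathbb R^{4\times2}$ having orthonormal columns. For $i,j$ separated at $S$, put*
$$\sigma_{ij}=\sigma_{\min}\big(V_S^T[\,(1,z_i)\ \ (1,z_j)\,]\big).$$
*For each $b\in\{1,2,4,\dots,m/4\}$, at least $b^2/20$ unordered pairs satisfy*
$$\sigma_{ij}\le\frac{3\pi b}m\,|z_i-z_j|. \tag{5.1}$$

*Proof.* Let $\Gamma$ be the circumscribed circle, with angular distance $d$. Consider the restriction of $V_S^T$ to the three-dimensional span of the vectors $(1,z)$, $z\in\Gamma$. By continuity we may assume that this restriction has rank two and annihilates none of these vectors. Its kernel is then a point $O_S\notin\Gamma$ of the projective plane containing $\Gamma$.

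For $z\in\Gamma$, let $\iota_S(z)$ be the second intersection of $\Gamma$ with the line through $z$ and $O_S$. At a tangency put $\iota_S(z)=z$. The map $\iota_S$ is a continuous involution of $\Gamma$.

Choose a unit vector $y$ orthogonal to $V_S^T(1,z_i)$. The affine function $z\mapsto y^TV_S^T(1,z)$ is 1-Lipschitz and vanishes on the line through $z_i$ and $O_S$. Thus $\sigma_{ij}$ is at most the distance from $z_j$ to that line. The inscribed angle theorem, applied also with $i$ and $j$ exchanged, gives
$$\sigma_{ij}\le\tfrac12|z_i-z_j|\,\min\{d(\iota_S(z_i),z_j),\ d(\iota_S(z_j),z_i)\}. \tag{5.2}$$

Divide $\Gamma$ into $m/b$ equal arcs, called *blocks*, each containing $b$ vertices. Call a node *rich* if it contains more than $3b/4$ vertices of every block. The root is rich, no leaf is rich, and two siblings cannot both be rich. The rich nodes therefore form a path from the root. Let $S^*$ be its last node.

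*Case 1: $S^*$ omits at least $b/8$ vertices.* Each omitted vertex $i$ leaves the path at some node $S$. The rich child of $S$ contains more than $3b/4$ vertices of the block containing $\iota_S(z_i)$. These vertices are separated from $i$ at $S$, and they satisfy (5.1) by (5.2). In each such pair $i$ leaves the path first, so no pair is counted twice. We obtain at least $3b^2/32$ pairs.

*Case 2: $S^*$ omits fewer than $b/8$ vertices.* We claim that there is an arc $U$, made of two adjacent blocks, such that every child of $S^*$ omits at least $b/8$ of the vertices of $S^*$ in $U$. Otherwise, for every two adjacent blocks some child would contain more than $3b/4$ vertices of each. Consecutive pairs of blocks overlap, so this would always be the same child. That child would be rich, a contradiction.

Write $\iota=\iota_{S^*}$. If the arc $\iota(U)$ is longer than two blocks, it contains a block $U'$, and then $\iota(U')\subset U$. Otherwise let $U'$ be any block that meets $\iota(U)$. In both situations the minimum in (5.2) is at most three block lengths whenever $z_i\in U$ and $z_j\in U'$. So (5.1) holds for every such pair that is separated at $S^*$.

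The node $S^*$ has more than $7b/8$ vertices in $U'$. Each of them is separated at $S^*$ from at least $b/8$ vertices in $U$. This gives at least $7b^2/128\ge b^2/20$ unordered pairs. ∎

### 5.1. Proof of Theorem 5.1, part 1

Divide $[-1/2,1/2]^3$ into $R=n^3$ equal cubes, where $n\ge64$, and let the $\zeta_r$ be their centers. Each center has $O(j^2)$ other centers at maximum norm distance $j/n$. Hence $E\lesssim R\,n^3=R^2$, and $\|J^\dagger\|_F^2\lesssim R^2$.

Fix a scheme, and let $m\ge8$ be the largest power of two with $m^2\le n$. Draw a regular $m$-gon whose center is uniform in $[-1/4,1/4]^3$, whose radius is uniform in $[1/8,1/4]$, and whose orientation is uniform, all independently.

Round each vertex $z_i$ to the center $\zeta_{r(i)}$ of its cube. Rounding moves a vertex by at most $m^{-2}$, while $|z_i-z_j|\ge1/(2m)$. Therefore the $r(i)$ are distinct, and rounding changes distances by at most a factor of two.

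Restrict the tree to these $m$ indices and apply Lemma 5.2. Scaling columns down cannot increase the smallest singular value. Thus every pair satisfying (5.1) has
$$\sigma_{\min}(M_{r(i)r(j)})\le\sigma_{ij}+\frac2{m^2}\le\frac{14b}m|z_i-z_j| .$$
Put $f_{ij}=|z_i-z_j|^2\,\|M_{r(i)r(j)}^{-1}\|_F^2$. For each $b\in\{1,2,4,\dots,m/4\}$, at least $b^2/20$ pairs have $f_{ij}\ge(m/(14b))^2$. For a fixed pair, the thresholds $(m/(14b))^2$ that do not exceed $f_{ij}$ sum to at most $4f_{ij}/3$. Summing over $b$ gives
$$\sum_{i<j}f_{ij}\gtrsim m^2\log m \tag{5.3}$$
for every position of the polygon.

We now take expectations. Let $\lambda_{ij}$ be the distance between vertices $i$ and $j$ of the polygon of radius one. The vector $z_j-z_i$ has length in $[\lambda_{ij}/8,\lambda_{ij}/4]$ and density $O(\lambda_{ij}^{-3})$. Given the radius and the orientation, $z_i$ has density at most $8$. For fixed $r\neq s$ it follows that
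$$\mathbb P\big(r(i)=r,\ r(j)=s\big)\lesssim R^{-2}\lambda_{ij}^{-3}.$$
This probability is zero unless $\lambda_{ij}$ is comparable to $D=|\zeta_r-\zeta_s|$. There are $O(m^2D)$ such pairs $(i,j)$. So the coefficient of $\|M_{rs}^{-1}\|_F^2$ in $\mathbb E\sum_{i<j}f_{ij}$ is at most a constant times
$$m^2D\cdot D^2\cdot R^{-2}D^{-3}=m^2R^{-2}.$$
Comparison with (5.3) yields
$$\sum_{r\ne s}\|M_{rs}^{-1}\|_F^2\gtrsim R^2\log m\gtrsim R^2\log R .$$
Part 1 follows from (2.2). ∎

### 5.2. Proof of Theorem 5.1, part 2

For large $\lambda$ we construct a $\lambda^{-1/2}$-separated subset of the unit sphere such that every plane meeting the unit ball passes within distance
$$h=c_0\lambda^{-1}\log\lambda$$
of one of its points. Here $c_0$ is a large absolute constant. We use Matérn's thinning [14]. Take a Poisson process of intensity $\lambda$ on the sphere, and retain each point that has no other point within distance $\rho=\lambda^{-1/2}$.

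Partition the sphere into the Voronoi cells of a maximal $\rho$-separated set. These cells can be colored with a bounded number of colors so that cells of one color have disjoint $\rho$-neighborhoods.

Fix a plane meeting the ball. By Archimedes' theorem, the zone of the sphere within distance $h/2$ of this plane has area at least $\pi h$. Some color covers a fixed fraction of that area. For each cell of this color, consider the event that its $\rho$-neighborhood contains exactly one Poisson point and that this point lies in both the cell and the zone. Such a point is retained. These events are independent. Each has probability at least a constant times $\lambda\operatorname{area}(\text{cell}\cap\text{zone})$, since the neighborhoods have area $O(1/\lambda)$.

The zone therefore contains no retained point with probability at most $e^{-c\lambda h}$, where $c>0$ is absolute. A union bound over an $h/4$-net of unit normals and offsets, which has $O(h^{-3})$ elements, gives the required set. Call its points $\zeta_1,\dots,\zeta_R$. Separation gives $R\lesssim\lambda$, and the property for a family of parallel planes gives $R\ge1/h$. By (2.3), $\|J^\dagger\|_2\lesssim\sqrt\lambda$.

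Now fix a scheme. Let $V$ be the matrix at its root, and put $p(z)=V^T(1,z)$. Let $\Omega$ be the set of unit vectors $y\in\mathbb R^2$, taken up to sign, that are orthogonal to $p(z)$ for some $z$ in the unit ball. This set is compact and connected. Indeed, it is the whole projective line if $p$ vanishes somewhere on the ball, and otherwise it is a continuous image of the ball.

For $y\in\Omega$, the affine function $y^Tp$ is 1-Lipschitz and vanishes on a plane meeting the ball. Hence the closed sets
$$\Omega_S=\{y\in\Omega:\ |y^Tp(\zeta_r)|\le h\text{ for some }r\in S\},$$
where $S$ ranges over the children of the root, cover $\Omega$. Each of them is nonempty. By connectedness, two of them intersect.

This gives a pair separated at the root with $\sigma_{\min}(M_{rs})\le h$. Consequently
$$\ell_{\rm wc}\gtrsim\frac1{h\sqrt\lambda}\gtrsim\frac{\sqrt\lambda}{\log\lambda}\gtrsim\frac{\sqrt R}{\log R}.\qquad∎$$

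### 5.3. The roles of $\mu$ and $\kappa$

**Proposition 5.3.** *The following statements hold for Algorithm 1.*

1. *If $A=B=C=I_R$, so that $\kappa=1$ and the best value of $\mu$ is $R^{-1/2}$, then every scheme has $\ell_{\rm ms}\gtrsim R$.*
2. *There are $3\times3\times3$ tensors with $\mu=3^{-1/2}$ on which both losses are arbitrarily large for every scheme.*

*Proof.* For part 1, consider a node $S$ of size $n$ whose children have sizes $n_1\ge n_2\ge\cdots$. Put $p_s=V_S^Te_s$. Then $\sum_s|p_s|^2\le2$ and $\|M_{rs}^{-1}\|_F\ge1/|p_s|$. By the Cauchy–Schwarz inequality, the pairs separated at $S$ contribute at least
$$\frac12\Big(\sum_in_i\sqrt{n-n_i}\Big)^2\ge\frac{n^3-n_1^3}{24}$$
to (2.2). For the last inequality, keep only the first term when $n_1\ge n/2$, and use $n-n_i\ge n/2$ otherwise. Summing along the path of largest children gives $\|\Phi'\|_F^2\ge(R^3-1)/24$, while $\|J^\dagger\|_F^2\le3R^2$.

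For part 2, take $B=C=I_3$. Let $A$ be invertible with unit columns, and let it tend to a singular matrix with pairwise nonparallel columns. Formula (2.3), with modes 1 and 3 exchanged, shows that $J^\dagger$ stays bounded.

For any scheme, the first order error in the $r$th term has the component $\alpha_{rs}\,a_r\otimes e_s\otimes e_r$, which is orthogonal to the rest of that error. Here $\alpha_{rs}$ is the first entry of $M_{rs}^{-1}V_{rs}^T\tilde n_{rs}$. Each row of $M_{rs}^{-1}$ has norm at least one. So $\alpha_{rs}$, as a linear function of $\mathcal N$, has norm at least that of the $r$th row of $A^{-1}$. The largest of these row norms tends to infinity. ∎

## 6. Conclusion

For bounded $\kappa$ and $1/\mu$, we have determined the first order cost of computing a CPD by recursive splitting with real subpencils. The best strategy loses at most a factor of order $\log R$ against the Cramér–Rao bound, and this order is attained. Against the condition number, the corresponding factor is $\sqrt R$ up to a logarithm. The best single subpencil can lose at least $R^2$ and $R^{3/2}$, respectively. In particular, the small gaps that occur at high rank do not prevent a nearly efficient algebraic computation when the noise is small.

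Three questions remain open. The first is the largest noise level at which the logarithmic bound persists, since Corollary 3.4 gives only a conservative range. The second is whether complex subpencils, which our lower bounds do not cover, can remove the logarithm. The third is whether the least squares steps in the original GESD can remove the dependence on $\mu$ when $K$ grows with $R$.
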